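# TT-FMI: Faithful Markov Interactions and the Tensor-Train Rank of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A faithful interaction index lists the coefficients of a weighted least-squares fit of order $\ell$ to a game on $d$ features. Kim and Lee proved that, for Shapley weights, the fitting operator has Tensor-Train (TT) rank $O(\ell d)$. We ask whether least squares preserves TT structure in general: if the weights have low TT-rank, does the operator?

Weights given by a Markov chain have TT-rank at most 2. For these we construct an orthogonal polynomial basis, which yields all scores in $O(d\,2^d)$ operations at any order. Unless a stationary chain is independent or balanced, the operator has exact TT-rank $\Theta(d^{\lfloor \ell/2\rfloor})$ at fixed order and $2^{\Theta(d)}$ at order $\lfloor d/2\rfloor$. At error $\varepsilon$ the rank falls to $O(\ell\log(d/\varepsilon))$, and this is optimal over a wide range of $\varepsilon$. The resulting method, **TT-FMI**, handles games in TT format in polynomial time at every order, however strong the dependence. For chains with a larger constant memory, every fixed error below $1/2$ can require exponential rank, and approximating one score is PSPACE-hard.

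## 1 Introduction

One way to explain a prediction is to mask features and fit a low-order polynomial to the model's responses. The fit depends on a *kernel*, which assigns a weight to each coalition of unmasked features. Tsai et al. [2] call the fitted coefficients a faithful interaction index. The Shapley kernel gives the Faithful Shapley Interaction (FSI) index.

Kim and Lee [1] represented the FSI operator as a Matrix Product Operator (MPO) of rank $O(\ell d)$. They present this as extending tensor methods to an index defined by least squares. The Shapley kernel has two properties that could be responsible. It is a low-rank tensor train, since one counter determines it. It is also invariant under permutations of the features. This suggests a question:

> *Does a kernel of low TT-rank always give a least-squares operator of low TT-rank?*

The question matters for ordered data. Masking contiguous spans of a text or time series leads to a Markov kernel, which has TT-rank 2 but is not permutation invariant. To our knowledge, the available method for such kernels is to solve the normal equations, which have one unknown for each set of at most $\ell$ features.

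**Our Approach.** We eliminate features one at a time, as in belief propagation, and reverse the sign of the outgoing message whenever the eliminated feature belongs to a chosen set $S$. This produces an orthogonal basis whose $S$-th member is a product of $|S|$ affine functions. The exact TT-rank then counts distinct messages, of which there can be exponentially many. The operator depends analytically on the message, so few coefficients suffice to approximate it.

**Contributions.**

1. **Closed form.** We give an orthogonal basis graded by interaction order for every Markov or tree-structured kernel, and an $O(d\,2^d)$ exact algorithm (Theorem 1).
2. **Exact rank.** We classify all stationary two-state chains. Independent and balanced chains give rank $O(\ell)$. Every other chain gives rank $\Theta(d^{\lfloor\ell/2\rfloor})$ at fixed order (Theorems 2 and 3).
3. **Approximation.** We prove the bound $O(\ell\log(d/\varepsilon))$, a matching lower bound, and a polynomial-time algorithm for games in TT format (Theorem 4 and Corollary 5).
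4. **Hardness.** Constant TT-rank of the kernel guarantees neither approximability nor tractability (Theorem 6).

## 2 Background

We define the indices (§2.1), the kernels (§2.2) and the two notions of rank (§2.3).

### 2.1 Games and Faithful Interaction Indices

We identify a coalition $T\subseteq[d]$ with $x\in\{\pm1\}^d$, where $x_i=1$ exactly when $i\in T$. A game $v$ is a real function of $x$, and a kernel $w$ is a positive one. Put
$$\langle f,g\rangle_w=\sum_x w(x)f(x)g(x).$$
We write $\|\cdot\|_w$ for the associated norm and operator norm. Throughout, $d\ge2$ and $1\le\ell\le d$.

Let $\mathcal F_\ell$ be the space of polynomials of degree at most $\ell$, and let $P_\ell$ be the orthogonal projector onto it. The faithful index of [2] is
$$I(v)=\mu_\downarrow P_\ell\,v,\qquad \mu_\downarrow=\begin{pmatrix}1&0\\-1&1\end{pmatrix}^{\otimes d},$$
where $\mu_\downarrow$ is the Möbius transform. The *efficient* variant also requires the fit to equal $v$ at $\emptyset$ and at $[d]$, as FSI does.

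### 2.2 Coalition Kernels

A kernel has **memory $q$** if it is a product of positive factors, each involving at most $q+1$ consecutive features. Such a kernel has TT-rank at most $2^q$.

A **tree kernel** has the form
$$w(x)=\exp\Big(\sum_{i\le d}\theta_ix_i+\sum_{i<d}J_ix_ix_{\pi(i)}\Big),\qquad \pi(i)>i. \tag{1}$$
We set $J_d=0$. A **Markov kernel** is the case $\pi(i)=i+1$. Up to scaling, the Markov kernels are exactly the kernels of memory 1.

An example is the law of $d$ steps of a stationary two-state chain with positive transition probabilities. We call the chain *independent* if its two transition rows agree, *balanced* if its stationary distribution is uniform, and *generic* if it is neither.

### 2.3 Tensor-Train Rank

For an operator $M$, let $\operatorname{rk}_k(M)$ be the least $r$ such that $M=\sum_{\alpha=1}^r L_\alpha\otimes R_\alpha$, where $L_\alpha$ acts on the first $k$ features and $R_\alpha$ on the rest. This is the rank of the *unfolding* of $M$, whose rows carry the left input and output indices and whose columns carry the right ones.

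The TT-rank is $\operatorname{rk}(M)=\max_k\operatorname{rk}_k(M)$. It equals the smallest bond dimension of an MPO for $M$ [11]. Invertible changes of basis on the two sides of a bond preserve $\operatorname{rk}_k$. In particular, $\mu_\downarrow P_\ell$ and $P_\ell$ have the same TT-rank.

The **approximate rank** is
$$\operatorname{rk}^{\varepsilon}(P_\ell)=\min\{\operatorname{rk}(\tilde P):\|P_\ell-\tilde P\|_w\le\varepsilon\}.$$

**Why Symmetry Suffices.** If $w$ depends only on $|T|$, the $(S,T)$ entry of $\mu_\downarrow P_\ell$ depends only on $|S|$, $|T|$ and $|S\cap T|$. It also vanishes for $|S|>\ell$. Three counters therefore give TT-rank at most $(\ell+1)^2(d+1)$. This argument is unavailable for Markov kernels.

## 3 Related Work

**Least-Squares Indices.** Closed forms are known for the uniform kernel [3], product kernels [4] and the Shapley kernel [2]. For general kernels, [2] expresses the index through an inverse Gram matrix.

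**Orthogonal Bases under Dependence.** Filmus [5] constructs orthogonal polynomials for exchangeable measures. Heidari and Khardon [6] give an orthonormal basis for any Bayesian network. Their factors are divided by a conditional standard deviation that depends on the parents, so their basis is generally not graded by degree. It agrees with ours, up to scaling, when all $\theta_i$ or all $J_i$ vanish. The basis of Ferrere et al. [7] respects degree but is generally not orthogonal. Computing $P_\ell$ by truncation requires both properties.

Letting later factors depend on earlier degrees is a classical device for multivariate orthogonal polynomials [8]. Our message map is that of belief propagation [9], and Cantor sets of messages are familiar from the random-field Ising chain [10].

**Tensor Networks.** TT representations are known for Shapley values [12] and the Shapley–Taylor index [13]. Gelß et al. [14] study TT approximability for nearest-neighbor linear systems through polynomial approximation. Our hardness proof adapts the idea of enforcing a computation history by local linear constraints on a line [15]. Exponentially small gaps lead to PSPACE in [16] as well. Here the constraints must be produced by a diagonal weight and one global degree bound.

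**Relation to TT-FSI.** Kim and Lee [1] start from a known formula for one kernel and derive an upper bound on the rank. We vary the kernel, derive the formula, and prove lower as well as upper bounds. Their algorithm reads all $2^d$ values of the game, whereas Corollary 5 works on a compressed game.

## 4 Method: TT-FMI

### 4.1 Overview

We call the index of a Markov kernel the Faithful Markov Interaction (FMI) index. The construction passes one real number from each feature to the next, using the map
$$f_J(h)=\operatorname{artanh}(\tanh J\,\tanh h)=\tfrac12\log\frac{\cosh(h+J)}{\cosh(h-J)}.$$

**Roadmap.** We build the basis (§4.2), bound the exact rank (§4.3), compress the operator (§4.4), treat longer memory (§4.5) and compare costs (§4.6). All proofs are in Appendix A.

### 4.2 Signed Messages and an Orthogonal Basis

Fix a tree kernel and a set $S\subseteq[d]$ with indicator bits $s_i$. Define recursively
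$$h_k^S=\theta_k+\sum_{i:\,\pi(i)=k}(-1)^{s_i}f_{J_i}(h_i^S), \tag{2}$$
$$\chi_k^S(x)=x_k-\tanh\big(h_k^S+J_kx_{\pi(k)}\big),\qquad \psi_S=\prod_{k\in S}\chi_k^S. \tag{3}$$
The *field* $h_k^S$ depends only on $s_1,\dots,s_{k-1}$. Each $\chi_k^S$ is affine in $x$, because every function of one binary variable is affine.

**Algorithm 1: Exact two-way sweep**

1. Set $X\leftarrow w\cdot v$ (entrywise) and $Z\leftarrow w$.
2. For $k=1,\dots,d$, replace the index $x_k$ by $s_k$:
$$X[\cdot\, s_k\,\cdot]\leftarrow\sum_{x_k}(\chi_k^S)^{s_k}X[\cdot\, x_k\,\cdot],\qquad Z[\cdot\, s_k\,\cdot]\leftarrow\sum_{x_k}(\chi_k^S)^{2s_k}Z[\cdot\, x_k\,\cdot].$$
3. Set $X[S]\leftarrow X[S]/Z[S]$ if $|S|\le\ell$, and $X[S]\leftarrow0$ otherwise.
4. For $k=d,\dots,1$, set $X[\cdot\, x_k\,\cdot]\leftarrow\sum_{s_k}(\chi_k^S)^{s_k}X[\cdot\, s_k\,\cdot]$.
5. Return $\mu_\downarrow X$.

**Theorem 1 (Graded orthogonal basis).** *For every tree kernel, the functions $\psi_S$ are pairwise orthogonal, and those with $|S|\le\ell$ form a basis of $\mathcal F_\ell$. Given the numbers $\tanh\theta_i$ and $\tanh J_i$, Algorithm 1 computes $I(v)$ with $O(d\,2^d)$ arithmetic operations and $O(2^d)$ memory.*

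### 4.3 Exact TT-Rank

Fix a Markov kernel and a bond $k$. Each $A\subseteq\{1,\dots,k-1\}$ produces a field $h^A=h_k^A$ at feature $k$. Running (2) from the other end, each $B\subseteq\{k+2,\dots,d\}$ produces a field $\bar h^B$ at feature $k+1$.

Let $n_a$ be the number of distinct values $h^A$ with $|A|=a$. Define $\bar n_b$ in the same way, and set
$$N_j=\sum_{a+b=j}\min(n_a,\bar n_b).$$

**Theorem 2 (Rank counts fields).** *If $J_k\ne0$, then*
$$2N_\ell\le\operatorname{rk}_k(P_\ell)\le2N_\ell+2N_{\ell-1}+\ell.$$

Write $\binom{n}{\le j}=\sum_{i\le j}\binom ni$.

**Theorem 3 (Stationary chains).** *Let $w$ be the kernel of a fixed stationary chain.*

*(a) If the chain is independent, then $\operatorname{rk}(P_\ell)\le\ell+1$.*

*(b) If it is balanced, then $\operatorname{rk}(P_\ell)\le5\ell+2$.*

*(c) If it is generic, there is $c>0$ such that, for $d\ge30$ and $\ell\le d/2$,*
$$2\binom{\lfloor cd\rfloor}{\le\lfloor\ell/2\rfloor}\le\operatorname{rk}(P_\ell)\le8\binom{d}{\le\lfloor\ell/2\rfloor}+\ell.$$

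For every fixed order $\ell\ge4$, a generic kernel of TT-rank 2 therefore needs asymptotically larger rank than the Shapley kernel. At order $\lfloor d/2\rfloor$ it needs exponential rank.

### 4.4 Approximation by a Low-Rank MPO

**Intuition.** The exact operator must distinguish all fields that can cross a bond. An approximation only needs to store how the remaining computation depends on the field. That dependence is analytic, so logarithmically many coefficients describe it. The main step of the proof is to keep the truncation errors from growing exponentially over $d$ sites.

**Theorem 4 (Approximate rank).** *Let $0<\varepsilon\le1/2$.*

*(a) For every Markov kernel with all $|J_i|\le\beta$ and arbitrary $\theta_i$,*
$$\operatorname{rk}^\varepsilon(P_\ell)\le\ell\cdot\min\Big\{C_\beta\log\frac d\varepsilon,\;\;C(1+\beta)\Big(d\log d+\log\frac1\varepsilon\Big)\Big\}.$$
*Here $C_\beta$ depends only on $\beta$, and $C$ is absolute.*

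*(b) For every generic stationary chain there are $c>0$ and $\ell_0$ such that, whenever $\ell_0\le\ell\le d/2$ and $\varepsilon\le\ell^{-2}$,*
$$\operatorname{rk}^\varepsilon(P_\ell)\ge c\,\ell\,\min\{\log(1/\varepsilon),\,2^{c\ell}\}.$$

For these chains and orders, the approximate rank is thus $\Theta(\ell\log(1/\varepsilon))$ whenever $\exp(-2^{c\ell})\le\varepsilon\le d^{-2}$. The second bound in (a) remains polynomial when the kernel's local factors have exponentially large ratios. TT-FMI applies that MPO to a game in TT format.

**Corollary 5 (Polynomial time at every order).** *Suppose we are given a Markov kernel with rational factors, a game as a tensor train with rational cores, an order $\ell$ and an accuracy $\varepsilon$. In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute a tensor train $\tilde I$ with $|\tilde I_S-I_S(v)|\le\varepsilon$ for all $S$.*

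*This bound and the cost bounds of Theorem 1 also hold for the efficient variant.*

### 4.5 Longer Memory

**Theorem 6 (Constant memory is hard).** *There are constants $q$ and $c>0$ with the following properties.*

*(a) For infinitely many $d$, some kernel of memory $q$ and some order $\ell$ satisfy $\operatorname{rk}^\varepsilon(P_\ell)\ge2^{cd}$ for all $\varepsilon<\frac12-2^{-d/2}$.*

*(b) Given a kernel of memory $q$ with rational factors, an order, a feature $i$ and a game in TT format, it is PSPACE-hard to distinguish $|I_{\{i\}}(v)|\le\frac1{10}$ from $|I_{\{i\}}(v)-1|\le\frac1{10}$. This holds for games of TT-rank 2 with values in $\{0,1,2\}$ and $v(\emptyset)=0$.*

The threshold $1/2$ in (a) is optimal. Half the identity has TT-rank 1 and lies at distance $1/2$ from every orthogonal projector.

### 4.6 Complexity Analysis

| Kernel | Exact TT-rank | Rank at fixed error $\varepsilon<1/2$ |
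|---|---|---|
| Shapley [1] | $O(\ell d)$ | $O(\ell d)$ |
| Independent or balanced chain | $O(\ell)$ | $O(\ell)$ |
| Generic chain, fixed $\ell$ | $\Theta(d^{\lfloor\ell/2\rfloor})$ | $O(\ell\log(d/\varepsilon))$ |
| Generic chain, $\ell=\lfloor d/2\rfloor$ | $2^{\Theta(d)}$ | $O(\ell\log(d/\varepsilon))$ |
| Memory $q$, worst case | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |

At order $\lfloor d/2\rfloor$, the matrix of the normal equations has $\Theta(4^d)$ entries. Algorithm 1 costs only a constant multiple of one Möbius transform. For games in TT format, Corollary 5 replaces a system with $\binom d{\le\ell}$ unknowns by a running time whose exponent does not depend on $\ell$.

## 5 Worked Example

The sign rule can be checked by hand with two features. Let $w=(2+x_1)(2+x_1x_2)$, so that $\tanh\theta_1=\tanh J_1=\frac12$ and $\theta_2=0$. Equations (2) and (3) give
$$\psi_{\{1\}}=x_1-\tfrac25(1+x_2),\qquad \psi_{\{2\}}=x_2-\tfrac14,\qquad \psi_{\{1,2\}}=\psi_{\{1\}}\cdot\big(x_2+\tfrac14\big).$$
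The sum $\sum_{x_1}w\,\psi_{\{1\}}^2$ is $\frac{18}5$ at $x_2=1$ and $6$ at $x_2=-1$. Hence
$$\langle\psi_{\{1\}},\psi_{\{1,2\}}\rangle_w=\tfrac{18}5\cdot\tfrac54-6\cdot\tfrac34=0.$$
Without the sign reversal, this inner product would be $-\frac{24}5$.

## 6 Conclusion

Least-squares fitting does not preserve low TT-rank. For Markov kernels the exact rank can be exponential, but the operator has accurate low-rank approximations and can be applied in polynomial time at every order. For kernels of a larger constant memory, low-rank approximation fails and the computation is PSPACE-hard.

**Limitations and Future Work.** The results are theoretical, and we report no experiments. Markov kernels generally give up the symmetry axiom [2], so FMI is intended for ordered features. The rank theorems concern the fit without efficiency constraints. The constant $q$ in Theorem 6 is large, and the construction uses exponentially large weight ratios. We do not settle memory 2, or longer memory with bounded local factors.

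## References

[1] U. Kim and S. Lee. TT-FSI: Scalable faithful Shapley interactions via Tensor-Train. arXiv:2601.01903, 2026.

[2] C.-P. Tsai, C.-K. Yeh and P. Ravikumar. Faith-Shap: The faithful Shapley interaction index. *JMLR* 24, 2023.

[3] P. L. Hammer and R. Holzman. Approximations of pseudo-Boolean functions; applications to game theory. *Z. Oper. Res.* 36, 1992.

[4] J.-L. Marichal and P. Mathonet. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European J. Oper. Res.* 211, 2011.

[5] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23, 2016.

[6] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[7] B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes and J. Muré. Fourier analysis on the Boolean hypercube via Hoeffding functional decomposition. arXiv:2510.07088, 2025.

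[8] T. Koornwinder. Two-variable analogues of the classical orthogonal polynomials. In *Theory and Application of Special Functions*, 1975.

[9] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[10] R. Bruinsma and G. Aeppli. One-dimensional Ising model in a random field. *Phys. Rev. Lett.* 50, 1983.

[11] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[12] R. Marzouk, S. Bassan and G. Katz. SHAP meets tensor networks: Provably tractable explanations with parallelism. arXiv:2510.21599, 2025.

[13] H. Hasegawa and Y. Okada. Interaction Tensor SHAP. arXiv:2512.05338, 2025.

[14] P. Gelß, S. Matera, R. Schneider and A. Uschmajew. On low-rank tensor train approximability for linear nearest neighbor systems. arXiv:2607.06453, 2026.

[15] D. Aharonov, D. Gottesman, S. Irani and J. Kempe. The power of quantum systems on a line. *Comm. Math. Phys.* 287, 2009.

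[16] B. Fefferman and C. Y.-Y. Lin. A complete characterization of unitary quantum space. *ITCS*, 2018.

[17] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[18] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## Appendix A: Proofs

We write $\delta_z$ for the indicator of a point $z$, and $\mathbf 1[\cdot]$ for the indicator of a condition.

### A.1 The Basis and the Sweep

**Lemma 7 (Elimination).** *Fix a tree kernel and $0\le k\le d$. For $A\subseteq[k]$ and $j>k$, let*
$$h_j^{A,k}=\theta_j+\sum_{i\le k,\ \pi(i)=j}(-1)^{\mathbf 1[i\in A]}f_{J_i}(h_i^A).$$
*There are constants $c_{k,A}>0$ such that, for all $A,A'\subseteq[k]$,*
$$\sum_{x_1,\dots,x_k}w\,\psi_A\psi_{A'}=\mathbf 1[A=A']\;c_{k,A}\exp\sum_{j>k}\big(h_j^{A,k}x_j+J_jx_jx_{\pi(j)}\big).$$

*Proof.* For $k=0$ this is (1). Let $k\ge1$. The factors $\chi_k^A$ and $\chi_k^{A'}$ do not involve $x_1,\dots,x_{k-1}$. By induction, the sum vanishes unless $A$ and $A'$ agree on $[k-1]$.

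Suppose they agree there. After summing out $x_1,\dots,x_{k-1}$, the part involving $x_k$ is $e^{ax_k}(x_k-\tanh a)^r$, where
$$a=h_k^A+J_kx_{\pi(k)},\qquad r=\mathbf 1[k\in A]+\mathbf 1[k\in A'].$$
For $r=0,1,2$, its sum over $x_k$ equals $2\cosh a$, $0$ and $2/\cosh a$, respectively. For $y=\pm1$ we have
$$\cosh(h+Jy)=\sqrt{\cosh(h+J)\cosh(h-J)}\;e^{f_J(h)y}.$$
Thus $r=0$ adds $f_{J_k}(h_k^A)$ to the field at $\pi(k)$, and $r=2$ subtracts it. For $k=d$ both sums are positive constants. ∎

*Proof of Theorem 1.* Lemma 7 with $k=d$ shows that the $\psi_S$ are orthogonal and nonzero. Since $\deg\psi_S\le|S|$, those with $|S|\le\ell$ are $\binom d{\le\ell}$ independent members of $\mathcal F_\ell$. They therefore form a basis.

During step $k$ of either sweep, the other indices are $s_1,\dots,s_{k-1},x_{k+1},\dots,x_d$. Together with $x_k$, these determine $\chi_k^S$. The step therefore applies $2^{d-1}$ matrices of size $2\times2$ in place.

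The forward sweep ends with $X[S]=\langle v,\psi_S\rangle_w$ and $Z[S]=\|\psi_S\|_w^2$. The backward sweep evaluates $\sum_SX[S]\psi_S$, which after step 3 is $P_\ell v$.

There are $2^{k-1}$ fields at feature $k$, and each costs $O(d)$ operations. By the addition formula for $\tanh$, all required quantities are rational in $\tanh\theta_i$ and $\tanh J_i$, after a harmless rescaling of $w$. ∎

### A.2 Exact Rank

*Proof of Theorem 2.* Order the features as $1,\dots,k-1,d,\dots,k+2,k,k+1$. In this order $w$ is a tree kernel. For $A$ and $B$ as in §4.3, the function (3) indexed by $A\cup B$ factors as $\psi_A(x_1,\dots,x_k)\,\bar\psi_B(x_{k+1},\dots,x_d)$.

Apply Lemma 7 to the first $d-2$ features in this order. It shows that the $2^d$ functions
$$\big(\psi_A\,\mathbf 1[x_k=\xi]\big)\cdot\big(\bar\psi_B\,\mathbf 1[x_{k+1}=\zeta]\big),\qquad \xi,\zeta\in\{\pm1\}, \tag{4}$$
are orthogonal. Their squared norms are $c_{A,B}\,\omega(\xi,\zeta)$, where $c_{A,B}>0$ and
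$$\omega(\xi,\zeta)=\exp(h^A\xi+\bar h^B\zeta+J_k\xi\zeta).$$
This is a product basis across bond $k$, so we may use it to compute $\operatorname{rk}_k$.

The functions $\psi_A\bar\psi_B\cdot\{1,x_k,x_{k+1},x_kx_{k+1}\}$ also form a basis. Counting dimensions as before, $\mathcal F_\ell$ is the orthogonal sum of the spaces $\psi_A\bar\psi_B\,\mathcal G_{\ell-|A|-|B|}$. Here $\mathcal G_j$ consists of the polynomials in $(x_k,x_{k+1})$ of degree at most $j$.

Consequently $P_\ell$ is block diagonal in the basis (4). Its $(A,B)$ block is $p_{\ell-|A|-|B|}$, where $p_j$ is the $\omega$-orthogonal projector onto $\mathcal G_j$. We have $p_j=0$ for $j<0$ and $p_j=\mathrm{Id}$ for $j\ge2$.

Put $t=\tanh h^A$, $\bar t=\tanh\bar h^B$ and $\rho=\tanh J_k\neq0$. The complement of $\mathcal G_1$ is spanned by $\xi\zeta/\omega(\xi,\zeta)$. At row $(\xi,\zeta)$ and column $(\xi',\zeta')$, we therefore have
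$$p_0=\frac{(1+t\xi')(1+\bar t\zeta')(1+\rho\xi'\zeta')}{4(1+\rho t\bar t)},\qquad \mathrm{Id}-p_1=\frac{\xi\zeta\xi'\zeta'(1-t\xi)(1-\bar t\zeta)(1-\rho\xi\zeta)}{4(1-\rho t\bar t)}. \tag{5}$$

After deleting zero rows and columns, the unfolding has rows $(A,\xi,\xi')$ and columns $(B,\zeta,\zeta')$. With $a=|A|$ and $b=|B|$, its entries are
$$\mathbf 1[a+b\le\ell-1]\,\mathrm{Id}+\mathbf 1[a+b=\ell]\,p_0-\mathbf 1[a+b=\ell-1]\,(\mathrm{Id}-p_1). \tag{6}$$

We use Cauchy's determinant identity
$$\det\Big[\frac1{1+\rho t_i\bar t_j}\Big]_{i,j\le n}=\frac{(-\rho)^{n(n-1)/2}\prod_{i<j}(t_i-t_j)(\bar t_i-\bar t_j)}{\prod_{i,j}(1+\rho t_i\bar t_j)}. \tag{7}$$
Fix $(a,b)$. Up to nonzero scalings and repetitions of rows and columns, each expression in (5) is a Kronecker product of an invertible $2\times2$ matrix with an $n_a\times\bar n_b$ Cauchy matrix. By (7), each has rank $2\min(n_a,\bar n_b)$.

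The three terms of (6) thus have ranks at most $\ell$, $2N_\ell$ and $2N_{\ell-1}$, which proves the upper bound. For the lower bound, choose a maximal nonsingular submatrix in every block with $a+b=\ell$. All blocks with $a+b>\ell$ vanish. The chosen rows and columns therefore form a nonsingular block triangular matrix of size $2N_\ell$. ∎

Now consider a stationary chain with transition matrix $\Pi$. All its couplings equal some $J$, and $J=0$ exactly when the chain is independent. For $2\le i\le d-1$,
$$\theta_i=\theta:=\tfrac12\log\frac{\Pi(+,+)}{\Pi(-,-)}.$$
This vanishes exactly when the chain is balanced.

**Lemma 8 (Separated fields).** *For a generic chain there are an integer $L\ge1$ and $c_1\in(0,1)$ with the following property. Let $d\ge30$, $k=\lfloor d/2\rfloor$, $m\le d/(10L)$ and $a\le d/3$. Each $\sigma\in\{0,1\}^m$ with at most $a$ ones can be assigned a set $A_\sigma\subseteq[k-1]$ of size $a$ so that*
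$$|\tanh h^{A_\sigma}-\tanh h^{A_{\sigma'}}|\ge c_1^{\,j}$$
*whenever $\sigma$ and $\sigma'$ first differ at position $j$. The same holds to the right of the bond.*

*Proof.* At interior features, (2) applies one of the maps $\varphi_s(h)=\theta+(-1)^sf_J(h)$. Both take values in $H=[\theta-|J|,\theta+|J|]$. The function $f_J$ is odd and satisfies $0<|f_J'|\le|\tanh J|<1$. Hence $\varphi_0$ has a unique fixed point $h^*$, and $h^*\ne0$ because $\theta\ne0$.

Choose $L$ so that $\varphi_0^{L-1}(H)$ lies within $|h^*|/2$ of $h^*$. Put $\Phi_s=\varphi_s\circ\varphi_0^{L-1}$. The compact sets $\Phi_0(H)$ and $\Phi_1(H)$ lie strictly on opposite sides of $\theta$. So there is $c_0\in(0,1)$ such that they are at least $c_0$ apart and $|\Phi_s'|\ge c_0$ on $H$. If $\sigma$ and $\sigma'$ first differ at $j$, the images of $H$ under $\Phi_{\sigma_1}\circ\cdots\circ\Phi_{\sigma_m}$ and $\Phi_{\sigma'_1}\circ\cdots\circ\Phi_{\sigma'_m}$ are then at least $c_0^j$ apart.

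Among the last $mL$ positions of $[k-1]$, let $A_\sigma$ contain exactly the positions $k-1-(j-1)L$ with $\sigma_j=1$. At least $d/3$ earlier positions remain, and we use them to bring the size up to $a$. Then $h^{A_\sigma}\in\Phi_{\sigma_1}\circ\cdots\circ\Phi_{\sigma_m}(H)$. Take $c_1=c_0\min_H\tanh'$. The argument on the right is the same. ∎

*Proof of Theorem 3.* (a) The $\psi_S$ form a product basis. In it, $P_\ell$ is diagonal with entries $\mathbf 1[|S|\le\ell]$, which one counter computes.

(b) By (a) we may assume $J\ne0$. The kernel is invariant under $x\mapsto-x$, so all $\theta_i$ and all fields vanish. Thus $N_j\le j+1$, and Theorem 2 applies.

(c) We have $\min(n_a,\bar n_b)\le\binom d{\min(a,b)}$. Hence both $N_\ell$ and $N_{\ell-1}$ are at most $2\binom d{\le\lfloor\ell/2\rfloor}$, which gives the upper bound. Lemma 8 with $m=\lfloor d/(10L)\rfloor$ gives $n_a,\bar n_a\ge\binom m{\le a}$ for $a\le d/3$. The term $(a,b)=(\lfloor\ell/2\rfloor,\lceil\ell/2\rceil)$ of $N_\ell$ now gives the lower bound. ∎

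### A.3 Upper Bounds on the Approximate Rank

*Proof of Theorem 4(a).* We write the projector as a recursion in one scalar variable and discretize that variable in two ways.

**Step 1: orthogonal form.** Let $\Omega=\{u\in\mathbb C:|\operatorname{Im}u|<\pi/4\}$. For $a\in\Omega$, define the $2\times2$ matrix
$$R(a)[s,x]=\frac{x^s\,e^{(-1)^sax/2}}{\sqrt{2\cosh a}}=\frac{e^{ax/2}(x-\tanh a)^s(\cosh a)^{s-1/2}}{\sqrt2}.$$
It is analytic in $a$ and has determinant $\pm1$. For real $a$ it is orthogonal. Set
$$U[S,x]=\prod_{k=1}^dR(h_k^S+J_kx_{k+1})[s_k,x_k].$$
By the identity for $\cosh$ in Lemma 7, the power of $\cosh$ in the $k$-th factor is a positive constant times $\exp(-\frac12(h_{k+1}^S-\theta_{k+1})x_{k+1})$. For $k=d$ it is constant. Hence $U[S,\cdot]$ is a positive multiple of $\sqrt w\,\psi_S$. Summing its squares over $x_1,x_2,\dots$ in turn gives 1. With $W=\operatorname{diag}(w)$, Theorem 1 yields
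$$(W^{1/2}P_\ell W^{-1/2})[x,x']=\sum_{|S|\le\ell}U[S,x]\,U[S,x']. \tag{8}$$

**Step 2: a recursion.** A *family* at site $k$ is a tuple $F=(F_m(u))_{0\le m\le\ell}$ of operators on functions of $(x_k,\dots,x_d)$. We put $F_{-1}=0$ and $\|F(u)\|=\max_m\|F_m(u)\|$, using spectral norms.

Let $V_k(u)$ replace the index $x_k$ by $s$ using the matrix $R(u+\theta_k+J_kx_{k+1})$. For a family $F$ at site $k+1$, define
$$(\mathcal T_kF)_m(u)=V_k(u)^{\mathsf T}\begin{pmatrix}F_m(u')&0\\0&F_{m-1}(-u')\end{pmatrix}V_k(u),\qquad u'=f_{J_k}(u+\theta_k).$$
Start from $Q^{d+1}_m\equiv1$ and set $Q^k=\mathcal T_kQ^{k+1}$. Unrolling the recursion shows that $Q^1_\ell(0)$ is the matrix (8).

The map $z=\tanh u$ sends $\Omega$ conformally onto the unit disc, so all these families are analytic on $\Omega$. Let $\bar\rho=\tanh\beta$, and define
$$\gamma(u)=\tfrac12\tan(2|\operatorname{Im}u|)=\frac{|\operatorname{Im}z|}{1-|z|^2}.$$
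Real shifts of $u$ preserve $\gamma$, and $f_J$ multiplies $z$ by $\tanh J$. Therefore
$$|\tanh u'|\le\bar\rho,\qquad\gamma(\pm u')\le\bar\rho\,\gamma(u). \tag{9}$$

Let $\sigma\ge1$ and $1/\sigma$ be the singular values of $R(a)$, and let $y=|\operatorname{Im}a|$. Computing the Frobenius norm gives
$$\sigma^2+\sigma^{-2}=\frac{2\cosh(\operatorname{Re}a)}{|\cosh a|}\le\frac2{\cos y}.$$
Thus $\sigma^2\le\sec y+\tan y\le e^{\tan y}\le e^{\gamma(a)}$. Since $V_k(u)$ is a direct sum of such matrices,
$$\|(\mathcal T_kF)(u)\|\le e^{\gamma(u)}\max_\pm\|F(\pm u')\|. \tag{10}$$

**Step 3: discretization gives an MPO.** Let $\mathcal JF=\sum_{j=1}^nb_j(u)\lambda_j(F)$, where the $b_j$ are scalar functions and the $\lambda_j$ are linear functionals applied entrywise. Define
$$\tilde Q^{d+1}=Q^{d+1},\qquad\tilde Q^k=\mathcal T_k\mathcal J\tilde Q^{k+1},\qquad\tilde P=W^{-1/2}\tilde Q^1_\ell(0)W^{1/2}.$$
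Then $\|P_\ell-\tilde P\|_w=\|Q^1_\ell(0)-\tilde Q^1_\ell(0)\|$.

The $(x,x')$ entry of $\lambda_j(\tilde Q^k_m)$ is a linear combination of the $(x_{>k},x'_{>k})$ entries of the operators $\lambda_{j'}(\tilde Q^{k+1}_{m'})$. The coefficients depend on $x,x'$ only through $x_k,x'_k,x_{k+1},x'_{k+1}$. The same is true of $\tilde Q^1_\ell(0)$, with $k=1$.

This is an MPO whose $k$-th bond carries $(m',j',x_{k+1},x'_{k+1})$. The local factors of $W^{\pm1/2}$ can be absorbed into its cores. Hence
$$\operatorname{rk}(\tilde P)\le4(\ell+1)n.$$

**Step 4: the first bound.** Let $\mathcal J$ keep the first $n$ Taylor terms in $z$. Put $r=(1+\bar\rho)/2$ and
$$\|F\|_*=\sup_{|z|\le r}e^{-\gamma(u)/(1-\bar\rho)}\|F(u)\|.$$
Since $1+\bar\rho/(1-\bar\rho)=1/(1-\bar\rho)$, equations (9) and (10) give $\|\mathcal T_kF\|_*\le\|F\|_*$. In particular, $\|Q^k\|_*\le1$.

On $|z|\le r$, the function $\gamma$ is bounded in terms of $\beta$. Cauchy's coefficient estimate then gives
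$$\|(F-\mathcal JF)(u)\|\le\tau\|F\|_*\quad\text{for }|z|\le\bar\rho,\qquad\tau=K_\beta(\bar\rho/r)^n,$$
with $K_\beta$ depending only on $\beta$. By (9) and (10), $\|\mathcal T_k(F-\mathcal JF)\|_*\le\tau\|F\|_*$.

The errors $e_k=\|\tilde Q^k-Q^k\|_*$ therefore satisfy $e_k\le e_{k+1}+\tau(1+e_{k+1})$, and $e_1\le(1+\tau)^d-1$. This is at most $\varepsilon$ once $\tau\le\varepsilon/(2d)$. It suffices to take $n=O_\beta(\log(d/\varepsilon))$.

**Step 5: the second bound.** Cover $[-\beta,\beta]$ by $O(1+\beta)$ consecutive intervals of length $1/8$. On each one, let $\mathcal J$ interpolate at $p\ge2$ Chebyshev extreme points. The Lebesgue constant of this interpolation is at most $1+\frac2\pi\log p\le p$ [17, Theorem 15.2].

By (9) and (10), $\|Q^k(u)\|\le e^{d/2}$ when $|\operatorname{Im}u|\le\pi/8$. On each interval, the Taylor polynomial of degree $p-1$ at the midpoint therefore has error at most $2e^{d/2}6^{-p}$. The interpolation error for $Q^k$ is then at most
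$$\tau=2(1+p)e^{d/2}6^{-p}.$$

Now let $e_k$ be the supremum of $\|\tilde Q^k-Q^k\|$ over the intervals. For real $u$ we have $\gamma(u)=0$ and $|u'|\le\beta$. So (10) gives $e_k\le p\,e_{k+1}+\tau$, and hence $e_1\le p^d\tau$. Taking $p=O(d\log d+\log(1/\varepsilon))$ makes this at most $\varepsilon$, with $n=O((1+\beta)p)$. ∎

### A.4 Lower Bound on the Approximate Rank

*Proof of Theorem 4(b).* All constants in this proof depend only on the chain. Take $\ell_0\ge15$, so that $d\ge30$. Let $k=\lfloor d/2\rfloor$, $m\le\ell/(5L)$ and $n=2^m$.

For each even $a\in[\ell/3,2\ell/3]$, Lemma 8 supplies $n$ left sets of size $a$ and $n$ right sets of size $\ell-a$. There are at least $\lfloor\ell/6\rfloor$ such values of $a$.

Restrict the unfolding (6) to these sets, with $\xi=\zeta=1$ and $\xi'=\zeta'=-1$. The identity term vanishes on these entries. The term with $|A|+|B|=\ell-1$ is excluded by parity. What remains is a block diagonal matrix $M$ whose $n\times n$ blocks have entries
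$$\frac{(1-t_\sigma)(1-\bar t_{\sigma'})(1+\rho)}{4(1+\rho t_\sigma\bar t_{\sigma'})}.$$

Exactly $2^{m-j}$ strings first differ from $\sigma$ at position $j$. By Lemma 8,
$$\prod_{\sigma'\ne\sigma}|t_\sigma-t_{\sigma'}|\ge\prod_{j=1}^mc_1^{\,j2^{m-j}}\ge c_1^{2n},$$
and the same holds for $\bar t$. By (7) and Cramer's rule, the inverse of each Cauchy factor has entries of absolute value at most $4^n|\rho|^{-n}c_1^{-4n}$. The fields lie in the fixed interval $H$, so the row and column scalings are bounded away from zero. The least singular value of $M$ is therefore at least $K^{-n}$, for a constant $K$.

Suppose $\|P_\ell-\tilde P\|_w\le\varepsilon$. For vectors $e,e'$ of the orthogonal basis (4), the corresponding entry of $P_\ell-\tilde P$ has absolute value at most $\varepsilon\|e'\|_w/\|e\|_w$. For the selected entries, this ratio of norms is $\exp(-h^A-\bar h^B)$, which is at most a constant $K_1$.

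The corresponding submatrix for $\tilde P$ thus differs from $M$ by at most $K_1\varepsilon\ell n\le K_1n\sqrt\varepsilon$ in spectral norm. For a small constant $c_2$, this is less than $K^{-n}$ whenever $n\le c_2\log(1/\varepsilon)$. In that case the submatrix is nonsingular, and
$$\operatorname{rk}_k(\tilde P)\ge n\lfloor\ell/6\rfloor.$$
Choose the largest integer $m\ge0$ with $m\le\ell/(5L)$ and $2^m\le c_2\log(1/\varepsilon)$. It exists when $\ell_0$ is large enough, and it gives the stated bound. ∎

### A.5 Polynomial Time and Efficiency

*Proof of Corollary 5.* The quantities $\beta$, $|\theta_i|$, $\log(1+\|v\|_\infty)$ and $\max_x|\log w(x)|$ are polynomially bounded in the input length. If $\|P_\ell-\tilde P\|_w\le\varepsilon'$, then
$$\|\mu_\downarrow(P_\ell-\tilde P)v\|_\infty\le2^d\varepsilon'\,\|v\|_w\big/\sqrt{\min w}.$$
So polynomially large $\log(1/\varepsilon')$ makes the score error at most $\varepsilon/2$.

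Step 5 of §A.3 gives $\tilde P$ with polynomial bond dimension. Multiplying the cores of $\mu_\downarrow$, $\tilde P$ and $v$ site by site gives the output train.

In that step, each $\lambda_j$ is evaluation at an explicit node. Each $b_j$ is a continuous piecewise polynomial bounded by $p$, with Lipschitz constant $O(p^3)$ by Markov's inequality. Every core entry is thus an explicit elementary expression of magnitude $2^{\mathrm{poly}}$, computable to polynomially many bits in polynomial time. An output entry is a sum of $2^{\mathrm{poly}}$ products of $d$ core entries. Polynomial precision therefore keeps the rounding error below $\varepsilon/2$.

For the efficient variant, put $\kappa_z=P_\ell(\delta_z/w(z))$ for $z\in\{\emptyset,[d]\}$. Then $\langle g,\kappa_z\rangle_w=g(z)$ for all $g\in\mathcal F_\ell$. The constrained fit is the point of $\mathcal F_\ell$ nearest to $P_\ell v$ that satisfies the two constraints. It equals
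$$P_\ell v+\sum_z\alpha_z\kappa_z,\qquad G\alpha=\big((v-P_\ell v)(z)\big)_z,\qquad G=[\kappa_z(z')].$$
This requires three applications of $P_\ell$, and each $\delta_z$ has TT-rank 1.

It remains to bound the conditioning of $G$. Given $\alpha$, let $g$ be the function of $x_1$ alone with $g(z)=\alpha_z$ at both points. Cauchy–Schwarz gives
$$|\alpha|^2=\Big\langle g,\sum_z\alpha_z\kappa_z\Big\rangle_w\le|\alpha|\Big(\sum_xw(x)\Big)^{1/2}(\alpha^{\mathsf T}G\alpha)^{1/2}.$$
Hence $\|G^{-1}\|\le\sum_xw(x)$, and polynomial precision again suffices. ∎

### A.6 Longer Memory

**Configurations.** Fix a deterministic one-tape Turing machine whose head moves at every step, and run it on $n\ge2$ cells. Use an alphabet $\Sigma$ with three types of letters:

- type $\mathsf L$, a tape symbol to the left of the head;
- type $\mathsf H$, a state together with the scanned symbol;
- type $\mathsf R$, a tape symbol to the right of the head.

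Configurations are the words of type $\mathsf L^*\mathsf H\mathsf R^*$. Call an adjacent pair *legal* if its type is $\mathsf{LL}$, $\mathsf{LH}$, $\mathsf{HR}$ or $\mathsf{RR}$, except that the first pair may not be $\mathsf{RR}$ and the last may not be $\mathsf{LL}$. A word is a configuration exactly when all its adjacent pairs are legal.

A step applies a rule $\alpha\beta\to\alpha'\beta'$ of type $\mathsf{HR}\to\mathsf{LH}$ or $\mathsf{LH}\to\mathsf{HR}$. In both cases the mixed pairs $\alpha\beta'$ and $\alpha'\beta$ are illegal. A configuration is *halting* if no rule applies.

**Encoding.** Let $Y$ be the set of arcs of the complete loopless directed graph on $\Sigma\cup\{*\}$. Identify a letter $\alpha$ with the arc $(\alpha,*)$.

A block has one feature for each directed cycle of length 2 or 3. Let $m$ be the number of these features. Encode an arc by the set of cycles containing it. With $n$ blocks, this embeds $Y^n$ in the cube of dimension $d=mn$. We use the order
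$$\ell=2n-1.$$

For $c:\Sigma\to\mathbb R$, put $c(*)=0$ and $(Dc)(\alpha,\alpha')=c(\alpha)-c(\alpha')$. For $c:\Sigma^n\to\mathbb R$, let $\hat c=D^{\otimes n}c$, extended by zero outside $Y^n$. Note that $\hat c=c$ on $\Sigma^n$.

**Lemma 9 (Degree duality).**

*(i) For all $c$ and all $g\in\mathcal F_\ell$, we have $\sum_x\hat c(x)g(x)=0$.*

*(ii) Suppose $g_0:Y^n\to\mathbb R$ satisfies $\sum_y\hat c(y)g_0(y)=0$ for all $c$. Then $g_0$ extends to some $g\in\mathcal F_\ell$ with $\|g\|_\infty\le C_0^n\|g_0\|_1$, where $C_0$ depends only on $\Sigma$.*

*Proof.* Each arc is the intersection of a 2-cycle and a 3-cycle. So every function on $Y$ is the restriction of a polynomial of degree at most 2.

The indicators of the 2-cycles sum to 1. Hence the restrictions of affine functions form the span $\mathcal L$ of the cycle indicators. Every $Dc$ sums to zero on cycles. Conversely, if $\phi$ sums to zero on all 2-cycles and 3-cycles, then $\phi=Dc$ with $c(\alpha)=\phi(\alpha,*)$. Thus $\mathcal L^\perp=\operatorname{im}D$.

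A monomial of degree at most $2n-1$ has degree at most 1 in some block. This proves (i).

For (ii), the orthogonal complement of $(\operatorname{im}D)^{\otimes n}$ is spanned by product functions with at least one factor in $\mathcal L$. Fix a linear map $E$ that extends functions on $Y$ to polynomials of degree at most 2, and members of $\mathcal L$ to affine functions. Then $g=E^{\otimes n}g_0$ has degree at most $2n-1$. The bound holds with $C_0=\max_y\|E\delta_y\|_\infty$. ∎

**The Kernel.** Forbid the following contents for two adjacent blocks:

1. a pair in which some block does not encode an arc;
2. an illegal pair of letters;
3. the pair of arcs $(\alpha,\alpha')(\beta,\beta')$, for any rule $\alpha\beta\to\alpha'\beta'$.

Let $\nu(x)$ count the forbidden pairs in $x$, and put $X=\{x:\nu(x)=0\}$. This set contains all configurations.

Let $\mathcal A$ be a set of configurations with the head on the first cell. Let $\mathcal B$ be a set of halting configurations with the head on the last cell. Assume that each is a Cartesian product of sets of letters.

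Let $\nu'(x)$ count the adjacent block pairs of $x$ that match no member of $\mathcal A\cup\mathcal B$ at the same positions. At every position, the letters used by $\mathcal A$ and by $\mathcal B$ have different types. Hence $\nu'(x)=0$ exactly on $\mathcal A\cup\mathcal B$. Define
$$w(x)=\Lambda^{\nu'(x)}\eta^{\nu(x)},\qquad\Lambda=2^{5d},\qquad\eta=2^{-C_1d^2},$$
where $C_1$ is a large integer depending only on the machine.

This kernel has memory $2m-1$. It equals 1 on $\mathcal A\cup\mathcal B$, is at least $\Lambda$ on the rest of $X$, and is at most $\Lambda^n\eta$ outside $X$.

**Lemma 10 (The projector runs the machine).** *Suppose $s\in\mathcal A$ reaches a halting configuration $t$ in $j$ steps, and no other member of $\mathcal A$ reaches $t$. If $t\notin\mathcal B$, then $\|P_\ell\delta_s\|_w\le2^{-d}$. If $t\in\mathcal B$, then*
$$\big\|P_\ell\delta_s-\tfrac12\big(\delta_s-(-1)^j\delta_t\big)\big\|_w\le2^{-d}.$$

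*Proof.* Set $c(z)=(-1)^{j-i}$ if $z$ is a configuration that reaches $t$ in $i\ge0$ steps, and $c(z)=0$ for all other words.

We claim that $\hat c$ vanishes outside $X$. On a word containing an illegal pair of letters, every term in the expansion of $\hat c$ is zero. On a word containing a forbidden pair of the third kind, the mixed terms vanish. The remaining terms group into signed sums
$$c(z\alpha\beta z')+c(z\alpha'\beta'z').$$
Either neither of these words is a configuration, or the first steps to the second. By determinism, the sum is zero in both cases. This proves the claim.

By Lemma 9(i), $P_\ell(\hat c/w)=0$. Let $b$ be the restriction of $c$ to $\mathcal A\cup\mathcal B$. Thus $b=\delta_s+(-1)^j\delta_t$ if $t\in\mathcal B$, and $b=\delta_s$ otherwise. Since $|\hat c|\le2^n$,
$$\|P_\ell b\|_w^2\le\|b-\hat c/w\|_w^2\le2^d4^n/\Lambda\le2^{-2d}. \tag{11}$$
This settles the case $t\notin\mathcal B$.

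Now let $t\in\mathcal B$, and put $a=\delta_s-(-1)^j\delta_t$. Write the computation as $s=z_0,\dots,z_j=t$, so that $j<|\Sigma|^n$. Suppose step $i$ uses the rule $\alpha\beta\to\alpha'\beta'$. Form $y_i,y_i',y_i''$ from $z_i$ by replacing the rewritten pair with $(\alpha,\alpha')(\beta,\beta')$, $\alpha\beta'$ and $\alpha'\beta$, respectively. All three words lie outside $X$. For *every* function $c$ on $\Sigma^n$,
$$c(z_i)+c(z_{i+1})=\hat c(y_i)+\hat c(y_i')+\hat c(y_i'').$$
The alternating sum of these identities shows that
$$g_0=a-\sum_{i<j}(-1)^i\big(\delta_{y_i}+\delta_{y_i'}+\delta_{y_i''}\big)$$
satisfies the hypothesis of Lemma 9(ii). We obtain $g\in\mathcal F_\ell$ that equals $a$ on $X$ and has $\|g\|_\infty\le3(C_0|\Sigma|)^n$. For large $C_1$,
$$\|a-P_\ell a\|_w^2\le\|a-g\|_w^2\le2^d\Lambda^n\eta\,\|g\|_\infty^2\le2^{-2d}. \tag{12}$$
Since $\delta_s=(a+b)/2$, the result follows from (11) and (12). ∎

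*Proof of Theorem 6(a).* Let $n=2N+2$. Use a fixed machine that shifts a binary string $z\in\{0,1\}^N$ to the right end of the tape and halts. It takes
$$s_z=(q_0,\triangleright)\,z\,\square^N\triangleleft\qquad\text{to}\qquad t_z=\triangleright\,\square^Nz\,(q_f,\triangleleft).$$
Take $\mathcal A=\{s_z\}_z$ and $\mathcal B=\{t_z\}_z$.

Consider the $2^N\times2^N$ submatrix of $P_\ell$ with rows $t_{z'}$ and columns $s_z$. The kernel equals 1 at all these points. By Lemma 10, the submatrix is within $2^{N/2-d}\le2^{-d/2}$ in Frobenius norm of a diagonal matrix with diagonal entries $\pm\frac12$. If $\|P_\ell-\tilde P\|_w<\frac12-2^{-d/2}$, the corresponding submatrix of $\tilde P$ is therefore nonsingular.

Write $\tilde P=\sum_{\alpha=1}^rL_\alpha\otimes R_\alpha$ across the middle bond. The left halves of $t_{z'}$ and $s_z$ depend only on $z$, and their right halves depend only on $z'$. Each summand thus contributes a matrix of rank at most 1 to the submatrix. Hence $r\ge2^N=2^{\Omega(d)}$. ∎

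*Proof of Theorem 6(b).* Deciding the truth of quantified Boolean formulas is PSPACE-complete [18]. Fix a deterministic machine that decides this problem on a polynomially padded tape. Arrange that on acceptance it clears the tape and halts in a specified configuration $t$, with the head on the last cell. On rejection it halts in a different state.

Given an input, let $s$ be its initial configuration, and take $\mathcal A=\{s\}$ and $\mathcal B=\{t\}$. The factors of $w$ can be written down in polynomial time. By Lemma 10, $(P_\ell\delta_s)(s)$ is within $2^{-d}$ of $\frac12$ if the machine accepts, and within $2^{-d}$ of $0$ otherwise.

Negating features preserves both degree and memory, so we may assume that $s$ is the empty coalition. Add a feature $x_0$ that the kernel ignores, and let
$$v=1+x_0\,\delta_s.$$
This game has TT-rank at most 2, takes values in $\{0,1,2\}$ and vanishes on the empty coalition.

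The function $x_0\delta_s$ is orthogonal to every function that does not depend on $x_0$. The fit of order $\ell+1$ to $v$ is therefore $1+x_0P_\ell\delta_s$, and
$$I_{\{0\}}(v)=2\,(P_\ell\delta_s)(s).$$
This score is within $2^{1-d}\le\frac1{10}$ of 1 on acceptance and of 0 on rejection. Finally, take $q$ to be the larger of the two memories used in parts (a) and (b). ∎
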